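# On the Generic Adequacy of Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian with discount factor $\alpha<1$ controls an irreducible Markov decision process with finitely many states and actions. The outcome laws belong to an exponential family and depend on an unknown parameter $\theta$ in a compact set. It has been known since Rothschild (1974) that such an agent may settle on a wrong action forever. We show that this failure is nongeneric. For a residual set of priors, and for every $\theta$ whose outcome laws avoid a set of Hausdorff dimension zero, the frequency of wrong actions tends to zero $P_\theta$ almost surely. This holds for every discount factor, including zero.

Beliefs and actions nevertheless generically fail to converge, even in the two-armed Bernoulli bandit. In bandit problems the exceptional set has the least possible dimension, and requiring consistent beliefs forces failure on a set of positive measure.

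With a continuum of actions, average rewards can generically oscillate. Under a transversality condition we construct a dense set of priors for which they converge to the full-information optimum at almost every $\theta$.

JEL Classification Numbers: C11, C61, D83.

## 1. INTRODUCTION

The central question in the theory of optimal experimentation is whether an optimizing Bayesian eventually does as well as an agent who knows the truth. Aghion, Bolton, Harris and Jullien (1991) call this *adequate* learning. For an agent who discounts the future, the accepted answer is negative. Rothschild (1974) and Brezzi and Lai (2000) show that she may abandon the best arm of a bandit. McLennan (1984), Easley and Kiefer (1988) and Kiefer and Nyarko (1989) find incomplete learning with a continuum of actions. Borkar and Varaiya (1979) meet the same difficulty in the adaptive control of Markov chains.

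Recent work has strengthened this conclusion. Banihashem, Hajiaghayi, Shin and Slivkins (2023) obtain linear regret for myopic Bayesians with correlated priors, for instance those with a density bounded below. Kaji, Kandori and Yamamoto (2026) establish almost sure failure in a regression model with Gaussian priors. The standard positive results alter the problem. They let the discount factor tend to one (Fudenberg and He (2026)), assume that wrong actions reveal themselves to be wrong (Slivkins, Xu and Zuo (2025)), or replace Bayes' rule by a deliberately biased estimator (Kumar and Becker (1982)).

Feldman (1990) argued that Bayesian learning should be judged under the law $P_\theta$ of the true parameter, and asked what happens for a topologically typical prior. Extending Freedman (1965), he showed that in infinite-dimensional models generic posteriors do not converge, and he drew the consequences for bandits with independent arms. He expected nonconvergence to persist under richer feedback between beliefs and actions, and he recommended restricting attention to consistent priors. Finite-dimensional models appear immune to this phenomenon. With finitely many outcomes and i.i.d. sampling, every prior with full support is consistent (Freedman (1963)).

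We ask Feldman's question for finite-dimensional control problems, allowing arbitrary dependence in the prior. The answer reverses the usual conclusion. *With finitely many actions, the generic Bayesian learns adequately at almost every parameter, however impatient she is.* Her beliefs and actions typically do not converge. She experiments forever, with vanishing frequency, even if she is myopic. Nonconvergence is familiar under misspecification (Nyarko (1991), Fudenberg, Lanzani and Strack (2021)), but here the model is correct and the prior has full support.

The proof has two parts. First, a generic prior resembles a finitely supported measure at infinitely many scales. Any stream of data eventually rejects the atoms at one scale in favor of those at the next. As a result the posterior spends long stretches near the truth, including in directions about which the data say nothing. The use of category here descends from Freedman (1965), although his mechanism, in which an observation refutes an atom outright, is not available. Second, once correct actions have been taken in nearly all past periods, no later disturbance of beliefs can displace them for a positive fraction of the time.

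Section 2 describes the model and Section 3 proves the main theorem. Section 4 treats bandits. There we show that the theorem is sharp, and that the consistency Feldman recommends is incompatible with adequate learning at almost every parameter. Section 5 considers a continuum of actions.

## 2. NOTATION AND MATHEMATICAL PRELIMINARIES

### 2.1. *Conventions*

The parameter space $\Theta$ is a compact subset of $\mathbf R^d$, and $B(\theta,r)$ is a closed ball in $\Theta$. The set $P(\Theta)$ of priors carries the weak topology, in which it is compact and metrizable. A set is *residual* if it contains a countable intersection of dense open sets. The point mass at $\theta$ is $\delta_\theta$. The letter $C$ denotes finite constants that may change from line to line.

### 2.2. *The Decision Problem*

There is a finite set $S$ of states and a compact set $X\subset\mathbf R^{d_X}$ of actions. Elements of $Z=S\times X$ are called *controls*. Outcome laws belong to an exponential family
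$$Q_\lambda(dy)=e^{\lambda\cdot y-\Psi(\lambda)}\,Q(dy),\qquad \lambda\in\Lambda,$$
where $\Lambda\subset \mathbf R^{d_Y}$ is open and convex and the Hessian of $\Psi$ is positive definite. This includes normal and Poisson outcomes, and all strictly positive distributions on a finite set.

In period $t=0,1,\dots$ the agent observes $s_t$ and chooses $x_t$. With $z_t=(s_t,x_t)$, she then observes an outcome $y_t$ with law $Q_{\lambda(z_t,\theta)}$. The next state is a known measurable function of $(z_t,y_t)$. Her expected reward is $u(z_t,\theta)$. Put
$$\Delta_z(\theta,\phi)=|\lambda(z,\theta)-\lambda(z,\phi)|.$$
We assume throughout:

**(A1)** The map $\lambda:Z\times\Theta\to\Lambda$ is Lipschitz.

**(A2)** The map $u:Z\times\Theta\to[0,1]$ is continuous, and $|u(z,\theta)-u(z,\phi)|\le C\Delta_z(\theta,\phi)$.

**(A3)** Either $S$ is a singleton, or $X$ is finite and every stationary policy makes the state an irreducible Markov chain.

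Assumption (A2) expresses that the parameter affects rewards only through the outcome law. The range $[0,1]$ is a normalization. No identifiability is assumed.

Let $D_z(\theta,\phi)$ be the Kullback–Leibler divergence $\mathrm{KL}(Q_{\lambda(z,\theta)}\,\|\,Q_{\lambda(z,\phi)})$. By Taylor's formula and compactness, there is $c_0>0$ with
$$c_0\Delta_z(\theta,\phi)^2\le D_z(\theta,\phi)\le C\Delta_z(\theta,\phi)^2. \tag{1}$$
By Pinsker's inequality, the total variation distance between these two laws is at most $C\Delta_z(\theta,\phi)$.

A history $h$ of length $t$ is regarded as a point of $(Z\times\mathbf R^{d_Y})^t$. Its log likelihood is $\ell_h$, and the posterior is $\mu_h(d\phi)\propto e^{\ell_h(\phi)}\mu(d\phi)$. The likelihood is positive and jointly continuous, so $(\mu,h)\mapsto\mu_h$ is continuous. We write $h_t$ for the history before period $t$, and $\mu_t$ for $\mu_{h_t}$.

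A *policy* $\pi$ is a measurable choice of action after each history. For $\alpha\in[0,1)$ let
$$V^\pi_\phi(s)=E^\pi_{\phi,s}\sum_{t\ge0}\alpha^tu(z_t,\phi),\qquad V_\phi(s)=\sup_\pi V_\phi^\pi(s).$$
A policy is *best* at $(s,\nu)$ if it maximizes $\int V^\pi_\phi(s)\,\nu(d\phi)$. It is *optimal* for $(\mu,\alpha)$ if, after every history it generates, its continuation is best at the current state and posterior. For $\alpha=0$ this is myopic behavior. Given a policy, $P_\theta$ is the law of the path when $\theta$ is true.

### 2.3. *Three Preliminary Lemmas*

Direct calculation gives
$$\ell_h(\phi)-\ell_h(\theta)=M_h(\theta,\phi)-\sum_{i<t}D_{z_i}(\theta,\phi), \tag{2}$$
where
$$M_h(\theta,\phi)=\sum_{i<t}\big(\lambda(z_i,\phi)-\lambda(z_i,\theta)\big)\cdot\big(y_i-\nabla\Psi(\lambda(z_i,\theta))\big).$$

LEMMA 2.1. *There is $\gamma\in(0,1]$ such that, for every $\theta$ and every policy, the following hold $P_\theta$ a.s. For all large $t$, each state occurs at least $\gamma t$ times in $h_t$, and $\max_{i<t}|y_i|\le t$. Moreover $\sup_\phi|M_{h_t}(\theta,\phi)|=O(t^{3/5})$.*

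*Proof.* See Appendix. ■

Call a history $h$ of length $t$ *$\theta$-typical* if each state occurs in it at least $\gamma t$ times, $\max_i|y_i|\le t$, and $\sup_\phi|M_h(\theta,\phi)|\le t^{2/3}$. Thus $P_\theta$ a.s., $h_t$ is $\theta$-typical for all large $t$.

The next lemma says that the posterior fits the controls actually used. It is a quantitative form of a principle due to Berk (1966), extended to endogenous data by Esponda, Pouzo and Yamamoto (2021).

LEMMA 2.2. *If $h$ is $\theta$-typical of length $t$, then for every $r>0$,*
$$\frac1t\sum_{i<t}\int\Delta_{z_i}(\theta,\phi)^2\,\mu_h(d\phi)\le C\Big(r^2+t^{-1/3}+\frac1t\log\frac1{\mu(B(\theta,r))}\Big).$$

*Proof.* Put $f=\ell_h-\ell_h(\theta)$. The divergence of $\mu_h$ from $\mu$ is nonnegative, so $\int f\,d\mu_h\ge\log\int e^f d\mu$. By (1) and (2), the left side is at most $t^{2/3}-c_0\sum_i\int\Delta_{z_i}^2d\mu_h$. The right side is at least $\log\mu(B(\theta,r))-Ctr^2-t^{2/3}$. ■

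LEMMA 2.3. *Suppose $S$ is a singleton and a best policy at $\nu$ begins with $x$. Then for every $\theta\in\Theta$,*
$$\max_{x'}\int u(x',\phi)\,\nu(d\phi)\le u(x,\theta)+\frac{C}{1-\alpha}\int\Delta_x(\theta,\phi)\,\nu(d\phi).$$

*Proof.* Let $v$ be the value of the policy under $\nu$. In computing $v$, replace the first reward by $u(x,\theta)$ and the law of the first outcome by $Q_{\lambda(x,\theta)}$. The error is at most $C(1-\alpha)^{-1}\int\Delta_x\,d\nu$. The first outcome is now independent of $\phi$, so the continuation is worth at most $v$. Hence $(1-\alpha)v$ is at most the right side of the claimed inequality. Constant policies show that it is at least the left side. ■

## 3. GENERIC ADEQUACY WITH FINITELY MANY ACTIONS

### 3.1. *Assumptions and Results*

In this section $X$ is finite. A control $(s,x)$ is *correct* for $\theta$ if $x$ is optimal at $s$ for an agent who knows $\theta$ and has discount factor $\alpha$. Otherwise it is a *mistake*. Let $W(t)$ be the number of mistakes before period $t$, and let $Z_\infty$ be the set of controls used infinitely often.

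Two parameters *agree* at $z$ if $\Delta_z(\theta,\phi)=0$. A *rival* of $\theta$ is a parameter $\phi$ that agrees with $\theta$ at every control correct for $\theta$, but has $V_\phi\ne V_\theta$. When a rival exists, correct behavior cannot by itself confirm that nothing better is available. Such alternatives also underlie the regret bounds of Graves and Lai (1997).

THEOREM 3.1. *There is a residual set $\mathscr R\subset P(\Theta)$ of priors with full support, and for each $\mu\in\mathscr R$ a Borel set $E_\mu\subset\mathbf R^{d_Y}$ of Hausdorff dimension zero, with the following property. Suppose that for some state $s$,*
$$\lambda((s,x),\theta)\notin E_\mu\quad\text{for all }x\in X. \tag{3}$$
*Then for every $\alpha\in[0,1)$ and every policy optimal for $(\mu,\alpha)$, $P_\theta$ almost surely:*

*(i) $W(t)/t\to0$.*

*(ii) If $\phi\in\Theta$ agrees with $\theta$ on $Z_\infty$, then $V_\phi=V_\theta$ and $\delta_\phi$ is a limit point of $\{\mu_t\}$.*

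*(iii) If $\theta$ has a rival, then $W(t)\to\infty$ and $\{\mu_t\}$ does not converge.*

*The sets $\mathscr R$ and $E_\mu$ do not depend on the reward function.*

COROLLARY 3.2. *Suppose $\Theta$ is the closure of its interior. Suppose that for some state $s$, each map $\lambda((s,x),\cdot)$ is continuously differentiable on the interior, with derivative nonzero almost everywhere. Then for $\mu\in\mathscr R$, conclusions (i)–(iii) hold at Lebesgue almost every interior $\theta$. Conclusion (i) also holds on a residual subset of $\Theta$.*

Some condition like (3) is needed. An agent who turns to a safe arm with a known outcome law learns nothing further, whatever her prior.

### 3.2. *Proof of Theorem and Corollary*

Say that beliefs *dwell at* $\theta$ along a path if, for every $\varepsilon>0$ and every integer $n\ge 1$, there is an integer $T\ge n$ with
$$\int|\phi-\theta|\,\mu_t(d\phi)\le\varepsilon\quad\text{for all }t\in[T,nT].$$
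We first show that generic beliefs dwell at the truth under any policy. We then show that, under an optimal policy, the effect on behavior is permanent.

Let $F\subset\Theta$ be finite. A history of length $t$ *separates $\theta$ from $F$ at scale $\delta$* if $\min_{\phi\in F}\Delta_{z_i}(\theta,\phi)\ge\delta$ for at least $\gamma t/2$ indices $i<t$.

LEMMA 3.3. *There is $c_1>0$ with the following property. Let $h$ be a $\theta$-typical history of length $t$ that separates $\theta$ from $F$ at scale $\delta$. If $\mu$ has an atom $\psi\in B(\theta,c_1\delta)$, then*
$$\mu_h(F)\le\mu(\{\psi\})^{-1}\exp\big(2t^{2/3}-c_1\delta^2t\big).$$

*Proof.* By (1) and (2), each $\phi\in F$ satisfies
$$\ell_h(\phi)-\ell_h(\psi)\le2t^{2/3}-(c_0\gamma/2-Cc_1^2)\delta^2t.$$
Choose $c_1$ so small that the factor in parentheses is at least $c_1$. ■

Let $B_1,B_2,\dots$ list the closed balls with positive rational radius and center in a fixed countable dense subset of $\Theta$, each ball appearing infinitely often. Let $B_m^+$ be the open ball concentric with $B_m$ and of twice the radius. For nonempty finite $F$ put $\delta(m,F)=(2^m|F|)^{-m}$.

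Define $\mathscr O_m$ to be the set of priors $\mu$ for which there are a nonempty finite $F$ and an integer $T\ge m$ such that
$$\mu_h(B_m^+)>1-1/m \tag{4}$$
for every history $h$ meeting the following two conditions:

- its length lies in $[T,mT]$;
- for some $\theta\in B_m$, it is $\theta$-typical and separates $\theta$ from $F$ at scale $\delta(m,F)$.

LEMMA 3.4. *$\mathscr O_m$ is open and dense.*

*Proof.* Fix $F$ and $T$. For each length, the pairs $(h,\theta)$ meeting the conditions form a compact set, and hence so do the histories. The map $(\mu,h)\mapsto\mu_h(B_m^+)$ is lower semicontinuous. Therefore (4) for all these histories is an open condition on $\mu$.

For density, let $\nu$ have finite support $F$, and put $\delta=\delta(m,F)$. Let $G\subset B_m$ be a finite $c_1\delta$-net of $B_m$. Let $\mu$ mix $\nu$ with the uniform distribution on $G$, giving the latter weight $w>0$. For the histories in question, Lemma 3.3 gives
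$$1-\mu_h(B_m^+)\le\mu_h(F)\le \frac{|G|}{w}\exp\big(2t^{2/3}-c_1\delta^2t\big).$$
This is less than $1/m$ for all $t\ge T$ if $T$ is large. So $\mu\in\mathscr O_m$. Since $w$ is arbitrary and finitely supported priors are dense, the proof is complete. ■

The priors with full support form the residual set $\bigcap_m\{\mu:\mu(B_m^+)>0\}$. Let $\mathscr R$ be its intersection with $\bigcap_m\mathscr O_m$. For $\mu\in\mathscr R$, fix $F_m$ and $T_m$ as in the definition of $\mathscr O_m$, and write $r_m=\delta(m,F_m)$. If $m\beta\ge1$ then $|F_m|r_m^\beta\le2^{-m}$. Thus
$$\sum_m|F_m|\,r_m^\beta<\infty\quad\text{for every }\beta>0. \tag{5}$$

PROPOSITION 3.5. *Let $\mu\in\mathscr R$, and consider a path along which $h_t$ is $\theta$-typical for all large $t$. Suppose that for every listed ball $B$ containing $\theta$ there are infinitely many $m$ such that $B_m=B$ and $h_t$ separates $\theta$ from $F_m$ at scale $r_m$ for all $t\ge T_m$. Then beliefs dwell at $\theta$.*

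*Proof.* Let $B\ni\theta$ have radius $r$. For all large $m$ of the stated kind, (4) applies throughout $[T_m,mT_m]$. It gives $\int|\phi-\theta|\,d\mu_t\le3r+\operatorname{diam}(\Theta)/m$. The radius $r$ can be taken arbitrarily small. ■

So far we have used neither optimality nor the finiteness of $X$. Both enter in the next lemma, which adapts the "explore or exploit" argument of Kearns and Singh (2002) to a Bayesian agent.

LEMMA 3.6. *Fix $\theta$ and $\alpha$. There are an integer $H\ge1$ and $\varepsilon>0$ with the following property. Suppose $\Gamma\subset Z$ contains a correct control at every state, and $\int\Delta_z(\theta,\phi)\,\nu(d\phi)\le\varepsilon$ for all $z\in\Gamma$. If a best policy at $(s,\nu)$ begins with a mistake, then with $P_\theta$ probability at least $\varepsilon$ it uses a control outside $\Gamma$ in the first $H$ periods.*

*Proof.* We may assume that some control is a mistake. Since $Z$ is finite, there is $g>0$ such that every policy beginning with a mistake at a state $s$ has $V^\pi_\theta(s)\le V_\theta(s)-g$.

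Let $\tau$ be the smaller of $H$ and the first period in which a control outside $\Gamma$ is used. For any policy $\pi$ started at $s$, put
$$U^\pi_\phi=E^\pi_\phi\sum_{i<\tau}\alpha^iu(z_i,\phi),\qquad p^\pi_\phi=P^\pi_\phi(\tau<H).$$
Then
$$U^\pi_\phi\le V^\pi_\phi(s)\le U^\pi_\phi+\frac{\alpha^H+p^\pi_\phi}{1-\alpha}.$$
Couple the outcomes under $\theta$ and $\phi$ period by period. They differ before $\tau$ with probability at most $CH\sum_{z\in\Gamma}\Delta_z(\theta,\phi)$. Together with (A2), this gives
$$\int\big(|U^\pi_\phi-U^\pi_\theta|+|p^\pi_\phi-p^\pi_\theta|\big)\,\nu(d\phi)\le CH^2\varepsilon,$$
uniformly in $\pi$.

Let $\pi$ be the best policy in the statement. Let $\pi^\circ$ be a stationary policy using only correct controls in $\Gamma$, so that $V^{\pi^\circ}_\theta=V_\theta$ and $p_\theta^{\pi^\circ}=0$. Since $\pi$ is at least as good as $\pi^\circ$ under $\nu$,
$$V_\theta(s)-\frac{\alpha^H+CH^2\varepsilon}{1-\alpha}\le V_\theta(s)-g+\frac{\alpha^H+p^\pi_\theta+CH^2\varepsilon}{1-\alpha}.$$
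Hence $p^\pi_\theta\ge(1-\alpha)g-2\alpha^H-2CH^2\varepsilon$. Choose $H$ large and then $\varepsilon$ small. ■

Taking $\Gamma=Z$, we see that no mistake is made when the belief is sufficiently close to $\delta_\theta$.

PROPOSITION 3.7. *Let $\theta$ be in the support of $\mu$, and let the policy be optimal. Then $P_\theta$ a.s., either $W(t)/t\to0$ or $\liminf W(t)/t\ge\gamma/2$.*

*Proof.* Call period $t$ *good* if $W(t)\le\gamma t/2$. Let $W^*(t)$ count the mistakes made in good periods before $t$. We first prove that $W^*(t)=o(t)$ a.s.

Take $H$ and $\varepsilon$ from Lemma 3.6, and fix $0<\eta<\gamma/(2|X|)$. Let $N_z(t)$ count the uses of $z$ before period $t$, and put $\Gamma_t=\{z:N_z(t)>\eta t\}$. Since $r$ is arbitrary in Lemma 2.2,
$$\max_{z\in\Gamma_t}\int\Delta_z(\theta,\phi)\,\mu_t(d\phi)\to0\quad\text{a.s.}$$
If $t$ is good and large, then each state has been visited at least $\gamma t$ times, and at most $\gamma t/2$ of these visits were mistakes. So $\Gamma_t$ contains a correct control at each state.

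Let $I_t$ indicate that a control outside $\Gamma_t$ is used in one of the periods $t,\dots,t+H-1$. By Lemma 3.6, $E_\theta[I_t\mid h_t]\ge\varepsilon$ in every sufficiently late good period in which a mistake is made.

On the other hand, suppose $i<t$ and $I_i=1$. Then some period $j\in[i,i+H)$ uses a control $z$ with $N_z(j)\le\eta t+H$. There are at most $|Z|(\eta t+H+1)$ such periods, and each accounts for at most $H$ values of $i$. Therefore
$$\sum_{i<t}I_i\le H|Z|(\eta t+H+1).$$
Along each residue class modulo $H$, the variables $I_i-E_\theta[I_i\mid h_i]$ are bounded martingale differences. Their sum over $i<t$ is thus $o(t)$ a.s. It follows that $\limsup W^*(t)/t\le H|Z|\eta/\varepsilon$. Letting $\eta\downarrow0$ along a sequence gives $W^*(t)=o(t)$.

Now suppose $\liminf W(t)/t<c<\gamma/2$. Choose $t_0$ with $W(t_0)\le ct_0$, so large that $W^*(t)\le(\gamma/2-c)t$ for all $t\ge t_0$. If all periods in $[t_0,t)$ are good, then
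$$W(t)\le W(t_0)+W^*(t)\le\gamma t/2,$$
so period $t$ is good. By induction every $t\ge t_0$ is good. Hence $W(t)\le W(t_0)+W^*(t)=o(t)$. ■

*Proof of* THEOREM 3.1. Let $E_\mu$ consist of the points that, for infinitely many $m$, lie within distance $r_m$ of the finite set $\{\lambda(z,\psi):z\in Z,\ \psi\in F_m\}$. By (5), $E_\mu$ has Hausdorff dimension zero.

Suppose (3) holds, and fix a path satisfying the conclusions of Lemma 2.1 and Proposition 3.7. Let $\phi$ agree with $\theta$ on $Z_\infty$. Only finitely many periods use controls outside $Z_\infty$, so $M_{h_t}(\phi,\psi)-M_{h_t}(\theta,\psi)$ is bounded uniformly in $t$ and $\psi$. Thus $h_t$ is $\phi$-typical for all large $t$.

By (3), for all large $m$ every control $z=(s,x)\in Z_\infty$ satisfies $\min_{\psi\in F_m}\Delta_z(\phi,\psi)>r_m$. These controls occupy at least $\gamma t-O(1)$ of the first $t$ periods. Proposition 3.5 shows that beliefs dwell at $\phi$. In particular, $\delta_\phi$ is a limit point of $\{\mu_t\}$. By Lemma 3.6 with $\Gamma=Z$, for every $n$ there is an interval $[T,nT]$, with $T\ge n$, in which only controls correct for $\phi$ are used.

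Taking $\phi=\theta$ gives $W(nT)\le T$. So $\liminf W(t)/t=0$, and Proposition 3.7 proves (i).

For general $\phi$, take $n$ large. Then only controls in $Z_\infty$ are used in $[T,nT]$. Every state is visited in this interval, because $\gamma nT>T$. Hence $Z_\infty$ contains a stationary policy that attains $V_\phi$. That policy has the same value under $\theta$, so $V_\phi\le V_\theta$. Likewise $Z_\infty$ contains a stationary policy attaining $V_\theta$, so $V_\theta\le V_\phi$. This proves (ii).

If only finitely many mistakes are made, any rival agrees with $\theta$ on $Z_\infty$, contradicting (ii). So if $\theta$ has a rival, mistakes occur infinitely often. By Lemma 3.6, $\mu_t$ then does not converge to $\delta_\theta$. Since $\delta_\theta$ is a limit point, $\mu_t$ does not converge at all. ■

*Proof of* COROLLARY 3.2. Each coordinate projection of $E_\mu$ is Lebesgue null. Where a continuously differentiable real function has nonzero gradient, the preimage of a null set is null. So (3) holds, at the given state $s$, for almost every interior $\theta$.

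Let $\Theta_m$ be the open set on which $\Delta_{(s,x)}(\theta,\psi)>r_m$ for all $x\in X$ and $\psi\in F_m$. Consider the $\theta$ such that, for each listed ball $B$, either $\theta\notin B$ or $\theta\in\Theta_m$ for infinitely many $m$ with $B_m=B$. These form a $G_\delta$ set. It contains almost every interior point, so it is dense and hence residual. At each of its points beliefs a.s. dwell at the truth, by Proposition 3.5, and (i) follows as above. ■

## 4. AN APPLICATION: BANDIT PROBLEMS

### 4.1. *Generic Outcomes*

Let there be one state and $K\ge2$ arms. Arm $k$ yields a reward with mean $\theta_k$ from a one-parameter exponential family. Let $\Theta=I^K$, where $I$ is a nondegenerate compact interval of means. The Bernoulli case is the model of Rothschild (1974).

Given a prior and an optimal policy, the *failure set* consists of the $\theta$ at which, with positive $P_\theta$ probability, best arms are played only finitely often.

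PROPOSITION 4.1. *For each $\mu\in\mathscr R$ there is a set of Hausdorff dimension at most $K-1$ outside which the following holds, for every $\alpha$ and every optimal policy. Almost surely under $P_\theta$, the best arm is played with limiting frequency one, every arm is played infinitely often, and beliefs do not converge.*

*Proof.* Exclude the boundary of $\Theta$, the points with two equal coordinates, and the points violating (3). The last set is a finite union of products of $I^{K-1}$ with a set of dimension zero. So the excluded set has dimension at most $K-1$.

Now apply Theorem 3.1. If arm $k$ were played finitely often, raising $\theta_k$ to $\max I$ would contradict (ii). Raising the mean of an inferior arm to $\max I$ produces a rival, so (iii) applies. ■

### 4.2. *Consistency Forces Failure*

We formalize the requirement proposed in Section 6 of Feldman (1990) as follows. Beliefs are *armwise consistent* at $\theta$ if, $P_\theta$ a.s., $\int|\phi_k-\theta_k|\,d\mu_t\to0$ for every arm $k$ that is played infinitely often. The next proof is essentially Rothschild's argument, with no independence assumed.

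PROPOSITION 4.2. *Fix a prior $\mu$, a discount factor and an optimal policy.*

*(i) If beliefs are armwise consistent on a set of positive Lebesgue measure, then the failure set has positive Lebesgue measure.*

*(ii) If $\mu$ has full support, then the failure set contains a $(K-1)$-dimensional box.*

*Proof.* Let $A_k$ be the event that eventually only arm $k$ is played. Suppose $\theta'_k=\theta_k$. On the event that only $k$ is played from period $n$ on, $P_{\theta'}$ has the positive density $\exp(\ell_{h_n}(\theta')-\ell_{h_n}(\theta))$ with respect to $P_\theta$. So there is a Borel set $I_k\subset I$ such that $P_\theta(A_k)>0$ if and only if $\theta_k\in I_k$. The failure set contains
$$\{\theta:\ \theta_k\in I_k,\ \theta_k<\max\nolimits_j\theta_j\}. \tag{6}$$

Suppose beliefs are armwise consistent at a point $\theta$ with distinct coordinates. If arms $j$ and $k$ were both played infinitely often, Lemma 2.3 would give $\theta_j\le\theta_k$ and $\theta_k\le\theta_j$. Hence $\theta_k\in I_k$ for some $k$. Under the hypothesis of (i), some $I_k$ therefore has positive measure, and so does (6).

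For (ii), draw $\theta$ from $\mu$. On the event that arm $k$ is played infinitely often, $\theta_k$ is a.s. the limit of that arm's sample mean, and so is a function of the path. Martingale convergence of the first two posterior moments shows that beliefs are armwise consistent at $\mu$-almost every $\theta$. Since $\mu$ has full support, some such $\theta$ is interior and has distinct coordinates. Thus some $I_k$ contains an interior point of $I$, and (6) contains a box of dimension $K-1$. ■

For a generic prior, then, the failure set has dimension exactly $K-1$, the least that any prior with full support can achieve. Any prior that is armwise consistent almost everywhere fails on a set of positive volume.

## 5. LIMIT THEOREMS WITH A CONTINUUM OF ACTIONS

### 5.1. *Assumptions and Results*

In this section $S$ is a singleton and $X$ may be infinite. Put
$$\bar u_t=\frac1t\sum_{i<t}u(x_i,\theta),\qquad J(\theta)=\max_xu(x,\theta).$$
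Let $\rho$ be a finite Borel measure on $\Theta$ satisfying the following condition.

**(T)** There are $C,\beta>0$ such that $\rho\{\theta:\min_x\Delta_x(\theta,\phi)\le\delta\}\le C\delta^\beta$ for all $\phi\in\Theta$ and $\delta>0$.

Condition (T) holds, with $\rho$ equal to Lebesgue measure and $\beta=1$, in every linear or nonlinear normal regression model in which the unknown error variance $v$ is a coordinate of $\theta$. Indeed, one coordinate of $\lambda$ is then $-1/(2v)$.

THEOREM 5.1. *Assume (T).*

*(i) If $\mu\in\mathscr R$, then for $\rho$-almost every $\theta$, every $\alpha$ and every optimal policy, $\limsup\bar u_t=J(\theta)$, $P_\theta$ a.s. In particular, actions do not converge to a suboptimal action.*

*(ii) There is a dense set of priors with full support for each of which, for $\rho$-almost every $\theta$, every $\alpha$ and every optimal policy, $\bar u_t\to J(\theta)$, $P_\theta$ a.s.*

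For generic pairs $(\theta,\mu)$, average rewards need not converge. Consider a monopolist whose demand at price $x$ is normal with mean $a-bx$ and variance $v$. Here $\theta=(a,b,v)$, and $\Theta$ is a product of three nondegenerate compact intervals of positive numbers. Up to normalization, $u(x,\theta)=x(a-bx)$. The set $X$ is a compact interval of positive prices containing every $x^*(\theta)=a/(2b)$.

For a price $p>0$, let
$$\theta^p=\big(2(a-bp),\ (a-bp)/p,\ v\big).$$
This parameter has optimal price $p$ and agrees with $\theta$ at $p$. For interior $\theta$, let $\Pi(\theta)$ be the set of $p$ for which $\theta^p$ is interior. These prices are self-confirming. The first two coordinates of $\theta^p$ are monotone in $p$, so $\Pi(\theta)$ is an open interval containing $x^*(\theta)$.

THEOREM 5.2. *In the monopoly problem there is a residual set of pairs $(\theta,\mu)$ for which the following holds, for every $\alpha$ and every optimal policy. Almost surely under $P_\theta$, every $\delta_p$ with $p\in\Pi(\theta)$ is a limit point of the empirical distribution of prices. In particular, $\bar u_t$ does not converge.*

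### 5.2. *Proof of Theorem 5.1*

The following lemma takes the place of Proposition 3.7. It shows that if the prior is not too thin near the truth, average rewards are nearly monotone.

LEMMA 5.3. *Suppose that for some $q\ge3$, $\mu(B(\theta,r))\ge\exp(-r^{-q})$ for all small $r$. Then under any optimal policy $\bar u_t$ converges $P_\theta$ a.s.*

*Proof.* Fix a path that is eventually $\theta$-typical, and put $\kappa=1/q$. Lemma 2.2 with $r=t^{-\kappa/2}$ gives
$$\sum_{i<t}\int\Delta_{x_i}(\theta,\phi)^2\,\mu_t(d\phi)\le Ct^{1-\kappa}. \tag{7}$$
Let $e_t=\int\Delta_{x_t}(\theta,\phi)\,\mu_t(d\phi)$. By Lemma 2.3, (A2), (7) and the Cauchy–Schwarz inequality,
$$u(x_t,\theta)+Ce_t\ \ge\ \frac1t\sum_{i<t}\int u(x_i,\phi)\,\mu_t(d\phi)\ \ge\ \bar u_t-Ct^{-\kappa/2}.$$
Hence $\bar u_{t+1}-\bar u_t\ge-C(e_t+t^{-\kappa/2})/t$. A bounded sequence whose decreases are summable converges. It therefore suffices to prove $\sum e_t/t<\infty$.

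For large $n$, partition $X$ into $O(n^{\kappa/4})$ cells of diameter at most $n^{-\kappa/(4d_X)}$. At most $O(n^{1-\kappa/4})$ periods $t\in[n,2n)$ select a cell that has been selected fewer than $n^{1-\kappa/2}$ times before. In any other such period, average the inequality
$$\Delta_{x_t}^2\le2\Delta_{x_i}^2+Cn^{-\kappa/(2d_X)}$$
over the earlier periods $i$ that selected the same cell. By (7), this gives $e_t^2\le Cn^{-\kappa/2}+Cn^{-\kappa/(2d_X)}$. Since $e_t$ is bounded,
$$\sum_{n\le t<2n}e_t/t=O\big(n^{-\kappa/(4d_X)}\big).$$
Summing over powers of two completes the proof. ■

*Proof of* THEOREM 5.1. Lemma 2.3 implies $J(\theta)-u(x_t,\theta)\le C\int|\phi-\theta|\,d\mu_t$. Therefore $\limsup\bar u_t=J(\theta)$ whenever beliefs dwell at $\theta$.

(i) By (T), (5) and the Borel–Cantelli lemma, $\rho$-almost every $\theta$ has the following property: for all large $m$, every history separates $\theta$ from $F_m$ at scale $r_m$. Apply Proposition 3.5, whose proof did not require $X$ to be finite.

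(ii) Fix an integer $L>\max(2,8d/\beta)$ and put $\varepsilon_j=2^{-L^j}$. For even $j$, let $G_j\subset\Theta$ be an $\varepsilon_j$-net of $\Theta$. For $j=2m-1$, let $G_j\subset B_m$ be an $\varepsilon_j$-net of $B_m$. We may take $|G_j|\le C\varepsilon_j^{-d}$. Define
$$\mu^*\ \propto\ \sum_{j\ge1}e^{-1/\varepsilon_j}\sum_{\psi\in G_j}\delta_\psi .$$
The priors $\mu=(1-w)\nu+w\mu^*$, with $\nu$ finitely supported and $0<w\le1$, have full support and are dense. Fix one of them.

For small $r$, the least even $j$ with $\varepsilon_j\le r$ satisfies $\varepsilon_j>r^{L^2}$. So Lemma 5.3 applies at every $\theta$, with $q=L^2+1$. It remains to show that beliefs dwell at $\rho$-almost every $\theta$.

Let $F^j=\operatorname{supp}\nu\cup G_1\cup\dots\cup G_{j-1}$, so that $|F^j|\le C\varepsilon_j^{-d/L}$. The series $\sum_j\varepsilon_j^{\beta/8-d/L}$ converges. By (T) and the Borel–Cantelli lemma, for $\rho$-almost every $\theta$ and all large $j$, every history separates $\theta$ from $F^j$ at scale $\varepsilon_j^{1/8}$. Fix such a $\theta$ and a path that is eventually $\theta$-typical.

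Take a large $j=2m-1$ with $\theta\in B_m$, write $\varepsilon=\varepsilon_j$, and choose $\psi\in G_j$ within $\varepsilon$ of $\theta$. Let $\varepsilon^{-2}\le t\le\varepsilon^{-3}$. Then $1/\varepsilon\le t^{1/2}$ and $\varepsilon^{1/4}t\ge t^{7/8}$, so Lemma 3.3 gives
$$\mu_t(F^j)\le C\exp\big(t^{1/2}+2t^{2/3}-c_1t^{7/8}\big).$$

The complement of $F^j\cup G_j$ has prior mass at most $C\exp(-\varepsilon^{-L}/2)$. By (1) and (2), every $\phi$ satisfies
$$\ell_{h_t}(\phi)-\ell_{h_t}(\psi)\le2t^{2/3}+C\varepsilon^2t\le C\varepsilon^{-2}.$$
The posterior mass of that complement is therefore at most $C\exp(\varepsilon^{-1}+C\varepsilon^{-2}-\varepsilon^{-L}/2)$.

Both bounds tend to zero as $j\to\infty$, uniformly over $t\in[\varepsilon_j^{-2},\varepsilon_j^{-3}]$. On these intervals the posterior thus concentrates on $G_j\subset B_m$. Every listed ball recurs infinitely often, so beliefs dwell at $\theta$. ■

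### 5.3. *Proof of Theorem 5.2*

The idea is to lead the agent from $x^*(\theta)$ to $p$ in $n$ steps. Each step worsens the fit of her demand curve by $O(n^{-2})$ per period. An improvement of order $1/n$ in the fit of the variance more than compensates for this.

Fix a rational $p>0$ and an integer $m\ge2$. Let $\mathscr D_p$ be the open set of pairs $(\theta,\mu)$ with $\theta$ interior and $p\in\Pi(\theta)$. For a pair $(\theta,\mu)$, consider the paths that are $\theta$-typical at all lengths $t\ge m$ and are generated by a policy optimal for $\mu$ and some $\alpha\le1-1/m$. Let $\mathscr W_{p,m}$ be the set of pairs for which there is $T\ge m$ such that, along all these paths,
$$|x_t-p|<1/m\quad\text{for }T\le t<mT.$$

It suffices to show that the interior of $\mathscr W_{p,m}$ is dense in $\mathscr D_p$. For then, outside a set of first category, $\theta$ is interior and $(\theta,\mu)\in\mathscr W_{p,m}$ for all $m$ and all rational $p\in\Pi(\theta)$. Lemma 2.1 gives the conclusion for rational $p$, and the set of limit points is closed.

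Take $(\theta,\nu)\in\mathscr D_p$, where $\nu$ is finitely supported and none of its atoms has the true variance $v$. Such pairs are dense in $\mathscr D_p$. For $\phi=(a',b',v')$,
$$D_x(\theta,\phi)=f(v')+\frac{\big(a-a'-(b-b')x\big)^2}{2v'},\qquad f(v')=\frac12\Big(\frac v{v'}-1-\log\frac v{v'}\Big).$$
Choose $c>0$ so small that $f\ge2c$ on the atoms of $\nu$ and $f$ takes every value in $[0,c]$ on the variance interval. For $0\le i\le n$, put $p_i=x^*(\theta)+(i/n)(p-x^*(\theta))$. Let $\psi_i$ have the demand curve of $\theta^{p_i}$ and a variance at which $f=c(1-i/n)$. Put $\psi_{n+1}=\psi_n$. The *predecessors* of $\psi_i$ are the atoms of $\nu$ and $\psi_0,\dots,\psi_{i-1}$.

*Step 1: prices.* Let $\mathcal N_i$ be the open $1/n$-neighborhood of $\{\psi_i,\psi_{i+1}\}$. Suppose $\nu'(\mathcal N_i)>1-n^{-2}$, and a best policy at $\nu'$, with $\alpha\le1-1/m$, begins with $x$. The one-period loss from price $x$ under $\phi$ is $b'(x-x^*(\phi))^2$. The total discounted loss of the policy is at least its first loss, and at most the loss from charging $p_i$ forever. Hence
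$$\int(x-x^*(\phi))^2d\nu'\le Cm\int(p_i-x^*(\phi))^2d\nu'\le Cm/n^2.$$
So $|x-p_i|\le R/n$, where $R\ge\operatorname{diam}X$ does not depend on $n$.

*Step 2: likelihoods.* If $|x-p_i|\le2R/n$, then $D_x(\theta,\psi_i)\le c(1-i/n)+CR^2/n^2$. Fix $n>mR$ so large that the last term is at most $c/(2n)$. At such prices, $D_x(\theta,\psi_i)$ is smaller by at least $c/(2n)$ than $D_x(\theta,\phi)$ for every predecessor $\phi$. For $i=0$ this holds at all prices, since $\psi_0$ has the true demand curve.

We shall choose times $0=t_{-1}<m\le t_0<\dots<t_n$, and set $t_{n+1}=mt_n$. Call a history of length $t\in[t_0,t_{n+1})$ *compliant* if:

- $\max_j|y_j|\le t$ and $\sup_\phi|M_h(\theta,\phi)|\le2t^{2/3}$;
- for each $j\ge0$, every price it charges in a period of $[t_j,t_{j+1})$ is within $R/n$ of $p_j$.

For a compliant history of length $t\in[t_i,t_{i+1})$ and any predecessor $\phi$ of $\psi_i$, (2) gives
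$$\ell_h(\psi_i)-\ell_h(\phi)\ge\frac{ct}{2n}-Ct_{i-1}-4t^{2/3}. \tag{8}$$
Also, any two log likelihoods differ by at most $Ct$.

*Step 3: the prior.* Let $\mu\propto\nu+\sum_{i=0}^nw_i\delta_{\psi_i}$, with $\sum w_i\le1$ as small as we please. Choose $w_0,t_0,w_1,t_1,\dots,w_n,t_n$ in that order. For $i\ge1$, take $w_i>0$ so small that $\psi_i$ has posterior mass below $1/(2n^3)$ after compliant histories shorter than $t_{i-1}$. By (8), we can then take $t_i$ so large that the predecessors of $\psi_i$ have total posterior mass below $1/(2n^2)$ after compliant histories of length in $[t_i,t_{i+1})$. Neither requirement depends on later choices. It follows that
$$\mu_h(\mathcal N_i)>1-n^{-2}\quad\text{for compliant }h\text{ of length in }[t_i,t_{i+1}). \tag{9}$$

*Step 4: perturbation.* The compliant histories of each length form a compact set, so (9) holds for all $\mu'$ near $\mu$. By uniform continuity, if $\theta'$ is near $\theta$, every $\theta'$-typical history of length in $[t_0,t_{n+1})$ meets the first condition of compliance.

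For such a pair $(\theta',\mu')$, consider a path of the kind used to define $\mathscr W_{p,m}$. Its history of length $t_0$ is compliant. By (9), Step 1 and induction on $t$, we have $|x_t-p_i|\le R/n$ throughout $[t_i,t_{i+1})$ for every $i\le n$. Taking $T=t_n$ shows that $(\theta',\mu')\in\mathscr W_{p,m}$. Thus $(\theta,\mu)$ is an interior point of $\mathscr W_{p,m}$, and it can be taken arbitrarily close to $(\theta,\nu)$. ■

## 6. CONCLUDING REMARKS

Theorem 3.1 does not conflict with the martingale convergence of beliefs under the agent's own probability. In a bandit problem, a generic prior is concentrated on the exceptional set of Proposition 4.1. The agent is certain that her beliefs will converge. An observer whose beliefs have a density is certain that they will not, and equally certain that she will find the best arm.

Feldman viewed generic nonconvergence as a defect, to be removed by restricting the prior. Proposition 4.2 shows the cost of that restriction when data are endogenous. An impatient agent whose beliefs about the sampled arms settle on the truth stops experimenting, and she sometimes stops too soon.

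The results have limits. They give no rate of convergence, and topological genericity is not evidence that actual decision-makers hold such priors. Condition (T) does not cover linear demand with known variance, or with binary sales. There two demand curves can cross, and the confounding price of McLennan (1984) can halt the replacement of one set of atoms by the next. We do not know whether Theorem 5.1(ii) extends to those models. Economies with several learning agents are also left open.

## Appendix

*Proof of* LEMMA 2.1. The assertion about states is trivial if $S$ is a singleton. Otherwise, since the laws $Q_\lambda$ are mutually absolutely continuous, each transition probability is either zero for all $\theta$ or positive for all $\theta$. By compactness the positive ones are bounded below by some $p>0$.

Fix a state $s$ and put $S_0=\{s\}$. Form $S_{j+1}$ by adding to $S_j$ each state from which every action leads into $S_j$ with positive probability. Suppose these sets stabilized at a proper subset of $S$. Then some stationary policy would never leave its complement, contrary to (A3). So after any history, $s$ is visited in the next $|S|$ periods with probability at least $p^{|S|}$. The strong law for bounded martingale differences gives the assertion with $\gamma=p^{|S|}/(2|S|)$.

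The range of $\lambda$ is a compact subset of $\Lambda$, so the outcomes have uniformly bounded conditional moments of every order. By the Borel–Cantelli lemma, $|y_i|\le i$ for all large $i$, a.s. Hence $\max_{i<t}|y_i|\le t$ for all large $t$.

For fixed $\phi$, $M_{h_t}(\theta,\phi)$ is a $P_\theta$ martingale. For every $q\ge2$, the inequalities of Burkholder and Minkowski give $E_\theta|M_{h_t}(\theta,\phi)|^q\le C_qt^{q/2}$, uniformly in $\phi$. Take a $t^{-2}$-net of $\Theta$ with $O(t^{2d})$ points. The probability that $|M_{h_t}(\theta,\cdot)|$ exceeds $t^{3/5}$ somewhere on the net is $O(t^{2d-q/10})$, which is summable for large $q$. When $\max_{i<t}|y_i|\le t$, the function $M_{h_t}(\theta,\cdot)$ has Lipschitz constant $O(t^2)$. The supremum of its absolute value over $\Theta$ therefore exceeds the maximum over the net by $O(1)$. The Borel–Cantelli lemma completes the proof. ■
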